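\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\rms}{\operatorname{rms}}

\title{The Price of Linearization in Rank Aggregation\\ from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borkar, Karamchandani and Mirani estimate Bradley--Terry--Luce weights by taking logarithms and solving a Laplacian system. We determine how far this approach can be improved. With $k$ comparisons per pair, every choice of transformation and edge weights leaves an error floor, and every choice misorders a constant fraction of all pairs on a dense expander. Both effects are governed by best rational approximation of the logarithm, which gives their exact exponential rate in $k$. We then allow each node to build its linear equation from its whole comparison record, and find the best error for growing $k$ up to constants in the exponent. On the complete graph with $N$ nodes and dynamic range $b$, these schemes attain the minimax rate precisely when $k$ is at least of order $b\log N$. Maximum likelihood needs only $k=1$.
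\end{abstract}

\section{Introduction}

Rankings of players, products and search results are often built from noisy comparisons between pairs. In the Bradley--Terry--Luce (BTL) model, the log-odds of a comparison equal the difference of two log-weights. Borkar, Karamchandani and Mirani \cite{BKM} use this to reduce ranking to a Laplacian system, which they solve by the randomized Kaczmarz method. Each node can write down its own equation, so the method is easy to distribute.

Their error bound assumes that each pair is compared $k\gtrsim b^2\log N$ times, where $N$ is the number of items and $b$ is the dynamic range of the weights. The assumption keeps the empirical frequencies away from $0$ and $1$. One might hope to remove it by a better correction to the log-odds or by weighting the edges. One might also hope that any remaining bias leaves the order intact, as it does in the experiments of \cite{BKM}.

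We show that both hopes fail, and we measure by how much. For fixed $k$, the best weighted least-squares rule has limiting error $\mathsf q^{\,k+o(k)}$ as $N\to\infty$, where $\mathsf q$ is the elliptic nome of modulus $(b-1)/(b+1)$. On a dense expander, every rule can be made to put a quarter of the items below another quarter that is worse by this much (Theorem~\ref{thm:floor}). For growing $k$ and degree $d$, we prove a lower bound for a much larger class of schemes on every graph (Theorem~\ref{thm:lower}). We match it on Erd\H{o}s--R\'enyi graphs (Theorem~\ref{thm:upper}), where for fixed $b$ and $1\ll k\le b\log d$ the best error is
\[
\exp\left(-\Theta\left(\min\left\{\frac{k}{\log b},\ \frac{\log d}{\log^2\big((eb\log d)/k\big)}\right\}\right)\right).
\]
The implied constants are absolute. Once $k\ge Cb\log N$, a small change to the scheme of \cite{BKM} attains the effective-resistance rate on every graph.

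\subsection{Related work}

Least squares is an established approach to ranking; see \cite{Jiang}. The works closest to ours are \cite{BKM} and its successors. Hendrickx, Olshevsky and Saligrama show that its error is governed by effective resistance \cite{HOS19}, and that data-dependent weights make it minimax optimal for large $k$ \cite{HOS20}. On the complete graph, the main theorem of \cite{HOS19} assumes $k\gtrsim N^2\log^2N$. Christoforou et al.\ \cite{CNTL} treat bounded-degree graphs with $k\gtrsim\log N$. By contrast, Rank Centrality \cite{NOS} and regularized maximum likelihood have entrywise error $O_b(\sqrt{\log N/(dk)})$ on Erd\H{o}s--R\'enyi graphs for every $k\ge1$ \cite{CFMW}.

The negative results we know of concern particular rules. Chen \cite{Chen} observes that least squares fails for sparse samples because empirical log-odds can be infinite. The bias of the usual finite corrections is classical \cite{GPT}. Csat\'o and R\'onyai \cite{CR} give deterministic examples in which logarithmic least squares violates an order. Our bounds hold for all transformations and all weights.

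The proof of Theorem~\ref{thm:lower} builds on the method of two moment-matched priors; see \cite{WY}. Aiyer and Shao \cite{AS} use that method, with polynomial approximation of the logit, to show that a \emph{heterogeneous} population requires $\Theta(\log(1/\varepsilon))$ repeated comparisons. Our model is homogeneous and has no such information barrier. To defeat data-dependent weights, we need priors whose posterior means are ordered at every observation. The product estimate in our construction is in the style of Newman \cite{Newman}. The exact rate in Theorem~\ref{thm:floor} relies on a theorem of Gonchar \cite{Gonchar}. Our upper bounds borrow digamma corrections from entropy estimation \cite{Grassberger} and use the accuracy of the trapezoidal rule for Gaussians \cite{TW}.

\section{The problem and the algorithms}

Let $\G$ be a connected graph on $N\ge2$ nodes, and let $\N(i)$ be the set of neighbors of $i$. The weights satisfy $w_i\in[1,b]$, where $b\ge2$. Put $B=\log b$, $v_i=\log w_i$ and $t_{ij}=v_i-v_j$. Write $P_t,E_t$ for probability and expectation when
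\[
X\sim\mathrm{Bin}(k,p),\qquad p=\frac{e^t}{1+e^t},\qquad q=1-p .
\]
The number of wins $X_{ij}=k-X_{ji}$ of $i$ over a neighbor $j$ has law $P_{t_{ij}}$, independently across edges. We measure the error $\Delta=\hat v-v$ by
\[
\osc(\Delta)=\max_{i,j}|\Delta_i-\Delta_j|\qquad\text{or}\qquad
\rms(\Delta)=N^{-1/2}\min_{\theta}\|\Delta-\theta\mathbf 1\|_2 .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line. ``With high probability'' (w.h.p.) refers to $N\to\infty$.

A \emph{least-squares rule} is a pair of real functions on $\{0,\dots,k\}$: a weight with $a(x)=a(k-x)>0$ and a transformation with $y(x)=-y(k-x)$. Its estimate minimizes the sum over edges of $a(X_{ij})(\hat v_i-\hat v_j-y(X_{ij}))^2$. Equivalently,
\begin{equation}\label{eq:normal}
\sum_{j\in\N(i)}a(X_{ij})\big(\hat v_i-\hat v_j-y(X_{ij})\big)=0\qquad\text{for all }i .
\end{equation}
The rule is \emph{unweighted} if $a\equiv1$. The Kaczmarz iteration of \cite{BKM}, with the regularization used there, converges to the unweighted estimate with $y(x)=\log\frac{x+\epsilon}{k-x+\epsilon}$. To each rule we attach
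\[
A(t)=E_t[a(X)],\qquad g(t)=\frac{E_t[a(X)y(X)]}{A(t)},\qquad
\delta(g)=\max_{|t|\le B}|g(t)-t| .
\]
The function $A$ is even and $g$ is odd.

More generally, a \emph{local scheme} outputs a solution of equations
\begin{equation}\label{eq:local}
\hat v_i=f_i+\sum_{j\in\N(i)}W_{ij}\hat v_j,\qquad W_{ij}\ge0,\quad\sum_jW_{ij}=1 ,
\end{equation}
in which $f_i$ and the $W_{ij}$ are arbitrary functions of the record $(X_{ij})_{j\in\N(i)}$. These functions may depend on $i,\G,k$ and $b$, and no symmetry is required. Every least-squares rule is a local scheme.

\section{Convergence of the least-squares estimate}

We first identify the limit of a least-squares estimate on two families of graphs. One is the Erd\H{o}s--R\'enyi graph with edge probability $d/N$, where we always assume $\log^6N\le d\le N$. The other is the \emph{chain graph}. It has four groups of $N/4$ nodes, and group $l$ is completely joined to group $l+1$ for $l=1,2,3$. For the chain graph we put $d=N$.

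In both families, the degrees and the nonzero Laplacian eigenvalues lie in $[cd,Cd]$. For Erd\H{o}s--R\'enyi graphs this holds w.h.p., by the scalar and matrix Chernoff bounds \cite{Tropp}. For the chain graph, the eigenvalues are $N/4$, $N/2$, and $N/4$ times those of a four-node path. We write $Q_a$ for the Laplacian with conductances $a$.

\begin{lemma}\label{lem:stable}
On a graph with these degree and eigenvalue bounds, suppose that all conductances lie in $[1,V]$. Then every vector $u$ satisfies $\osc(u)\le CV\log(NV)\,\|Q_au\|_\infty/d$.
\end{lemma}

\begin{proof}
Let $D$ be the diagonal of $Q_a$. The lazy reversible walk $M=I-D^{-1}Q_a/2$ has spectral gap at least $c/V$ and stationary probabilities at least $1/(VN^2)$. So for some $T\le CV\log(NV)$, each row of $M^T$ is within total variation distance $1/4$ of stationarity. This gives $\osc(M^Tu)\le\osc(u)/2$. The lemma now follows from $u=M^Tu+\frac12\sum_{n<T}M^nD^{-1}Q_au$.
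\end{proof}

Good rules use very unequal weights, so we need a bound on the bias that does not involve $V$.

\begin{lemma}\label{lem:flow}
Partition the nodes of a connected network into $J$ classes. Suppose that for each pair of classes, possibly equal, the conductances $A_{ij}$ ($i\ne j$) between them are all zero or all within a factor $e^2$ of one another. Let $\eta_{ij}=-\eta_{ji}$ with $|\eta_{ij}|\le\eta$. If $\sum_jA_{ij}(\beta_i-\beta_j-\eta_{ij})=0$ for all $i$, then $\osc(\beta)\le8e^2J^2\eta$.
\end{lemma}

\begin{proof}
Let $\phi$ be the potential of a unit current from node $m$ to node $m'$. Then
\[
\beta_m-\beta_{m'}=\phi^TQ_A\beta=\sum_{i<j}A_{ij}(\phi_i-\phi_j)\eta_{ij}.
\]
It suffices to show that the absolute currents between any two classes sum to at most $8e^2$.

Say that a pair $i,j$ \emph{meets} $\theta$ if $\theta$ lies in the closed interval between $\phi_i$ and $\phi_j$. Current only leaves the sets $\{\phi>\theta\}$ and $\{\phi\ge\theta\}$, and at most one unit leaves each. So the edges meeting $\theta$ carry total absolute current at most $2$.

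Let $U,U'$ be the potentials of independent uniform nodes from the two classes, with medians $\theta,\theta'$. A median minimizes mean absolute deviation, so
\begin{align*}
E|U-U'|&\le E|U'-\theta|+E|U-\theta|\le E|U'-\theta|+E|U-\theta'|\\
&\le2E\big[|U-U'|;\text{ pair meets }\theta\big]+2E\big[|U-U'|;\text{ pair meets }\theta'\big].
\end{align*}
The last step holds because, given $U'$, the pair meets $\theta$ with probability at least $1/2$, and symmetrically. Inserting the conductances costs a factor $e^2$ and gives the bound $8e^2$.
\end{proof}

\begin{proposition}\label{prop:limit}
Consider a rule with $1\le a\le V$ and $|y|\le Y$ on either family. Let $u$ solve
\begin{equation}\label{eq:pop}
\sum_jA(t_{ij})\big(u_i-u_j-g(t_{ij})\big)=0\qquad\text{for all }i,
\end{equation}
where $j$ ranges over all other nodes in the Erd\H{o}s--R\'enyi case and over $\N(i)$ in the chain graph. Then $\osc(u-v)\le C(kB)^2\delta(g)$, and w.h.p.
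\[
\osc(\hat v-u)\le CV^2\big(Y+\osc(u)\big)\log(NV)\sqrt{(\log N)/d}.
\]
\end{proposition}

\begin{proof}
Since $\frac{d}{dt}\log P_t(X=x)=x-kp$, the function $\log A$ is $k$-Lipschitz. Divide $[0,B]$ into intervals of length at most $1/k$. Classify the nodes by the interval containing $v_i$ and, in the chain graph, also by their group. Lemma~\ref{lem:flow} applies with $J\le CkB$, $\beta=u-v$ and $\eta_{ij}=g(t_{ij})-t_{ij}$. This proves the first bound.

By \eqref{eq:normal}, the $i$th coordinate of $Q_a(\hat v-u)$ is
\[
\sum_jI\{j\in\N(i)\}\,a(X_{ij})\big(y(X_{ij})-u_i+u_j\big).
\]
The terms are independent and bounded by $V(Y+\osc(u))$, and their sum has mean zero by \eqref{eq:pop}. By Bernstein's inequality, w.h.p.\ all coordinates are at most $CV(Y+\osc(u))\sqrt{d\log N}$ in absolute value. Now apply Lemma~\ref{lem:stable}.
\end{proof}

\section{Error Analysis}

\subsection{A fixed number of comparisons}

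Let $\delta_k$ be the infimum of $\delta(g)$ over all rules, and $\delta_k^0$ the infimum over unweighted rules. Put $\kappa=(b-1)/(b+1)$. Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $\kappa$ and $\sqrt{1-\kappa^2}$.

\begin{theorem}\label{thm:floor}
The infimum $\delta_k$ is attained. It equals the error of best uniform approximation of $\log\tau$ on $[1/b,b]$ by rational functions of degree at most $k$. Moreover,
\begin{equation}\label{eq:rates}
\lim_{k\to\infty}\delta_k^{1/k}=\mathsf q:=e^{-\pi K'/K},\qquad
\lim_{k\to\infty}(\delta_k^0)^{1/k}=\frac{\sqrt b-1}{\sqrt b+1}.
\end{equation}
Now fix $k$, $b$ and a rule with $y\not\equiv0$, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] On the Erd\H{o}s--R\'enyi graph, there are weights for which $\rms(\Delta)\ge\delta_k/2-o(1)$ w.h.p.
\item[(b)] On the chain graph, there are weights such that every node of group 1 exceeds every node of group 4 in log-weight by at least $\delta_k/16$, yet w.h.p.\ all of group 1 is ranked below all of group 4.
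\item[(c)] If the rule attains $\delta_k$, then on both families and for all weights, $\osc(\Delta)\le C(kB)^2\delta_k+o(1)$ w.h.p. In particular, all pairs with a larger gap are ordered correctly.
\end{enumerate}
For unweighted rules, (a)--(c) hold with $\delta_k^0$ in place of $\delta_k$.
\end{theorem}

\begin{proof}
The statements on approximation, including \eqref{eq:rates}, are proved in the appendix. They show that $0<\delta_k\le\delta_k^0\le B$.

Rescale $a$ so that $a\ge1$. For a fixed rule, Proposition~\ref{prop:limit} gives $\osc(\hat v-u)=o(1)$ w.h.p., and (c) follows. For (a), choose $t\in[0,B]$ with $|g(t)-t|=\delta(g)$, and let $v=t\mathbf 1_S$ with $|S|=\lfloor N/2\rfloor$. Then $u=g(t)\mathbf 1_S$ solves \eqref{eq:pop}, so $\rms(\Delta)\to\delta(g)/2$ in probability.

For (b), give group $l$ the log-weight $z_l\in[0,B]$. The solution of \eqref{eq:pop} is constant on groups, and its value on group 1 minus its value on group 4 is
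\[
\Gamma(z)=g(z_1-z_2)+g(z_2-z_3)+g(z_3-z_4).
\]
Let $m$ be the least multiple of $3$ exceeding $13B/\delta_k$, and put $\gamma=B/m$. Then $\delta_k/16\le\gamma<\delta_k/13$. It suffices to find $z$ with $z_1-z_4\ge\gamma$ and $\Gamma(z)<0$. Suppose there is none. We show that $g$ is then too close to a linear function. Write $g_j=g(j\gamma)$ and $\eta=g_2$.

\begin{itemize}
\item \emph{Claim 1: We have $0\le\eta\le3g_m/m$. If $r,s\in[0,B]$ and $|r-s|\le\gamma$, then $|g(r)-g(s)|\le\eta$. If $i,j\ge0$ and $i+j\le m$, then $|g_{i+j}-g_i-g_j|\le\eta$.}

\emph{Proof.} Replacing each $z_l$ by $B-z_l$ shows that $\Gamma(z)\le0$ whenever $z_1-z_4\le-\gamma$. If $r,s,t\in[0,B]$ and $|s+t-r|\le B$, then four points with successive differences $s,-r,t$ fit in $[0,B]$. Hence
\begin{align}
g(r)&\ge g(s)+g(t)&&\text{if }r\ge s+t+\gamma,\label{eq:super}\\
g(r)&\le g(s)+g(t)&&\text{if }\gamma\le s+t-r\le B.\label{eq:sub}
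\end{align}
By \eqref{eq:super}, $\eta\ge0$ and $g_{3l}\ge g_{3l-3}+\eta$, which gives the first assertion. The second is \eqref{eq:sub} with $t=2\gamma$. The third is trivial if $ij=0$. Otherwise
\[
g_i+g_j-\eta\le g_{i-1}+g_j\le g_{i+j}\le g_{i+j-1}+\eta\le g_i+g_j+\eta .
\]

\item \emph{Claim 2: $|g(t)-tg_m/B|\le13g_m/m$ for $|t|\le B$.}

\emph{Proof.} We use the doubling argument from Hyers--Ulam stability. Put $D_j=g_j-jg_m/m$, so that $D_m=0$ and $|D_{i+j}-D_i-D_j|\le\eta$. Let $j$ maximize $|D_j|$. If $2j\le m$, then $|D_j|\ge|D_{2j}|\ge2|D_j|-\eta$. Otherwise $|D_{m-j}|\ge|D_j|-\eta$, and so $|D_j|\ge|D_{2(m-j)}|\ge2|D_j|-3\eta$. In both cases $|D_j|\le3\eta$. Rounding $t$ to the grid bounds the left side of the claim by $4\eta+g_m/m\le13g_m/m$.
\end{itemize}

If $g_m=0$, then $g$ vanishes on $[-B,B]$, which forces $y\equiv0$. So $g_m>0$, and the rule $(a,By/g_m)$ has $\delta\le13\gamma<\delta_k$. This is a contradiction. The rescaling does not change $a$, so the same proof covers unweighted rules.
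\end{proof}

For $b=10$, the two limits in \eqref{eq:rates} are about $0.069$ and $0.52$. As $b\to\infty$, their logarithms are asymptotic to $-\pi^2/\log(4b)$ and $-2/\sqrt b$. Weights therefore lower the floor a great deal, but cannot remove it.

\subsection{A lower bound for all local schemes}

We now let the scheme and $k$ depend on the graph. For $d\ge3$ and $1\le k\le b\log d$, define
\[
\ell=\log d,\qquad\Lambda=\log\frac{eb\ell}{k}\ge1,\qquad
\Psi=\min\Big\{\frac kB,\ \frac{\ell}{\Lambda^2}\Big\}.
\]

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $1\le k\le b\log d$.
\begin{enumerate}
\item[(a)] Suppose $\G$ has a node of degree at most $d$. For every local scheme there are weights such that
$P\big(\osc(\Delta)\ge ce^{-C\Psi}\big)\ge c$.
\item[(b)] Suppose $\G$ has average degree at most $d$. For every unweighted rule there are weights such that $E[\rms(\Delta)^2]\ge ce^{-C\Psi}$.
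\end{enumerate}
\end{theorem}

\begin{proof}
We construct two populations of opponents that produce the same records. In one of them, the opponent is stronger on average after every observed score. The construction takes three claims.

\begin{itemize}
\item \emph{Claim 1: There are an integer $1\le n\le k$ and a number $h\in(0,1]$ such that $(2n+1)h\le B$, $1/h\le C(1+\Psi)$, and $P_s(X>n)\le1/(2d)$ for all $s\le-B+(2n+1)h$.}

\emph{Proof.} The choice $n=k$, $h=\min\{1,B/(2k+1)\}$ works whenever $k/B\le C\Psi$. This covers the case $\Psi=k/B$. It also covers the case $\Lambda>2B$, because then $\ell/k=e^{\Lambda-1-B}\ge e^{\Lambda/2-1}\ge c\Lambda^2$.

In the remaining case, $\Psi=\ell/\Lambda^2$ and $\Lambda\le2B$. Take
\[
n=\min\{k,\lceil11\ell/\Lambda\rceil\},\qquad h=\min\{1,\Lambda/(4n+2)\}.
\]
Then $(2n+1)h\le\Lambda/2\le B$ and $1/h\le7+44\Psi$. The tail bound is trivial if $n=k$. Otherwise $E_sX\le ke^s\le\ell e^{1-\Lambda/2}$, so
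\[
P_s(X\ge n)\le\Big(\frac{eE_sX}{n}\Big)^n\le\Big(\frac{e^2\Lambda e^{-\Lambda/2}}{11}\Big)^n\le e^{-n\Lambda/4}\le d^{-11/4}\le\frac1{2d}.
\]

\item \emph{Claim 2: Put $\varepsilon=he^{-\pi^2/h}$. There are priors $\nu_+,\nu_-$ for $s$, supported on $[-B,-B+(2n+1)h]$, with the following properties. If $X\sim P_s$, then the law of $X$ given $X\le n$ is the same under both priors, and}
\[
E_+[s\mid X=x]-E_-[s\mid X=x]\ge\varepsilon\qquad\text{for every }x=0,\dots,n .
\]

\emph{Proof.} For $\xi=(\xi_0,\dots,\xi_{2n})\in\{0,1\}^{2n+1}$, put $S=\sum_l\xi_l$ and $s=-B+hS$. Give $\xi$ probability proportional to
\[
(1+e^s)^k\exp\Big(-\frac h2\sum_ll\,\xi_l\Big).
\]
Let $\nu_+$ be the law of $s$ given that $S$ is odd, and $\nu_-$ its law given that $S$ is even.

We have $P_s(X=x)=\binom kxe^{sx}(1+e^s)^{-k}$. So, given $X=x$ and before conditioning on parity, the bits are independent and $\xi_l$ has log-odds $h(x-l/2)$. For $x\le n$ the bit $\xi_{2x}$ is fair, so the parity of $S$ is uniform. This proves the first property.

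Given $X=x$, the parity is also independent of the other $2n$ bits. Let $S'$ be their sum. Under $\nu_+$, $S$ is $S'$ rounded up to an odd integer. Under $\nu_-$, it is $S'$ rounded up to an even integer. Therefore
\[
E_+[S\mid X=x]-E_-[S\mid X=x]=E\big[(-1)^{S'}\mid X=x\big]=\prod_{l\ne2x}\tanh\frac{h(l-2x)}4 .
\]
Exactly $2x$ factors are negative, so the product is positive. It is at least
\[
\prod_{j\ge1}\tanh^2\frac{hj}4\ge\exp\Big(\frac8h\int_0^\infty\log\tanh u\,du\Big)=e^{-\pi^2/h}.
\]

\item \emph{Claim 3: Under either prior, and given $X=x\le n$, the fourth central moment of $s$ is at most $C$ times its squared variance.}

\emph{Proof.} It suffices to treat $S$. Two of the bits other than $\xi_{2x}$ have log-odds in $[-1,1]$. Changing both from $0$ to $1$ increases $S$ by exactly $2$. Conditioning on the other bits of $S'$ therefore shows that the standard deviation satisfies $\mathrm{sd}(S)\ge c$. Also $0\le S-S'\le1$, and $S'$ is a sum of independent bits. Hence
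\[
\|S-ES\|_4\le1+\|S'-ES'\|_4\le C\big(1+\mathrm{sd}(S')\big)\le C\big(2+\mathrm{sd}(S)\big)\le C'\,\mathrm{sd}(S).
\]
\end{itemize}

By Claim 1, $\varepsilon\ge e^{-(\pi^2+1)/h}\ge ce^{-C\Psi}$.

For (a), let $i$ have degree at most $d$. Set $v_i=B$, and set $v_j=B+s_j$ for $j\in\N(i)$, with the $s_j$ drawn independently from one of the two priors. Give all other nodes log-weight $0$. By \eqref{eq:local},
\[
Z:=f_i+\sum_jW_{ij}s_j=\Delta_i-\sum_jW_{ij}\Delta_j,\qquad\text{so}\qquad|Z|\le\osc(\Delta).
\]
The event that $X_{ji}\le n$ for all $j\in\N(i)$ has probability at least $1/2$ under each prior. Given this event, the record of $i$ has the same law under both.

Condition on any such record. Then $f_i$ and the $W_{ij}$ are fixed, and the $s_j$ are independent. Since the $W_{ij}$ are nonnegative and sum to one, Claim 2 gives $E_+Z-E_-Z\ge\varepsilon$. So $EZ^2\ge\varepsilon^2/4$ under at least one prior. Claim 3 and independence give $EZ^4\le C(EZ^2)^2$. The Paley--Zygmund inequality, applied to $Z^2$, now yields
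\[
P_+\big(|Z|\ge\varepsilon/4\mid\text{record}\big)+P_-\big(|Z|\ge\varepsilon/4\mid\text{record}\big)\ge c .
\]
Averaging over records shows that $P(|Z|\ge\varepsilon/4)\ge c/4$ under one of the priors. The same then holds for some fixed $v$.

For (b), Claim 2 shows that the two values of $E_\pm[y(X)-s\mid X\le n]$ differ by at least $\varepsilon$. So some $s$ in the support of one prior satisfies $|E_s[(y(X)-s)I\{X\le n\}]|\ge\varepsilon/4$. Let $\beta=g(s)-s$, and let $\sigma^2$ be the variance of $y(X)$ under $P_s$. Claim 1 and the Cauchy--Schwarz inequality give
\[
\varepsilon/4\le|\beta|+\sqrt{(\beta^2+\sigma^2)/(2d)}\le2\sqrt{\beta^2+\sigma^2/d}.
\]
Take $v=B\mathbf 1+s\mathbf 1_U$ for a uniformly random set $U$ of nodes. Let $L$ be the incidence matrix, with columns $L_e$, and let $Q=LL^T$. Up to a constant vector, $\hat v=Q^\dagger Ly$. Given $U$, the mean of $\Delta$ is therefore $\beta\mathbf 1_U$ up to a constant vector.

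Each edge is cut by $U$ with probability $1/2$, and then its entry of $y$ has variance $\sigma^2$. Also $\sum_e\|Q^\dagger L_e\|^2=\operatorname{tr}Q^\dagger\ge(N-1)^2/\operatorname{tr}Q\ge(N-1)^2/(Nd)$. Hence
\[
E[\rms(\Delta)^2]\ge\frac{N-1}{4N}\beta^2+\frac{\sigma^2\operatorname{tr}Q^\dagger}{2N}\ge\frac18\Big(\beta^2+\frac{\sigma^2}d\Big)\ge\frac{\varepsilon^2}{512}.
\]
Some fixed $U$ achieves this bound.
\end{proof}

\subsection{Matching rules}

Let $H_x=\sum_{j=1}^x1/j$, and define the \emph{harmonic transformation} $y_0(x)=H_x-H_{k-x}$. From $H_x=\int_0^1(1-(1-u)^x)\,du/u$ we get $E_tH_X=\sum_{j\le k}(1-q^j)/j$. Consequently
\begin{equation}\label{eq:harm}
E_ty_0(X)-t=\sum_{j>k}\frac{q^j-p^j}{j}.
\end{equation}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] On the Erd\H{o}s--R\'enyi graph with $k\le b\log d$, there is a least-squares rule such that, for all weights, $\osc(\Delta)\le C(kB)^3e^{-c\Psi}$ w.h.p.
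\item[(b)] Let $\G$ be any connected graph, with largest effective resistance $R$. If $k\ge Cb\log N$, the unweighted rule $y_0$ satisfies $\osc(\Delta)\le C\sqrt{bR(\log N)/k}$ with probability at least $1-1/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), put $r=\Psi/144$. If $r<1$, the rule $y\equiv0$ suffices, so assume $r\ge1$. We reweight each end of the binomial distribution into a discrete Gaussian. Set
\[
\alpha(x)=\binom kx^{-1}\exp\Big((B+2)x-\frac{x^2}{2r}\Big),\qquad z(x)=\frac xr-B-2,
\]
and define the rule by
\[
a(x)=1+\alpha(x)+\alpha(k-x),\qquad
y(x)=\frac{y_0(x)+\alpha(x)z(x)-\alpha(k-x)z(k-x)}{a(x)} .
\]
Since $k\ge144rB\ge r(2B+4)$, we have $|z|\le k$, and hence $|y|\le k$.

\begin{itemize}
\item \emph{Claim 1: $\delta(g)\le CBe^{-r}$.}

\emph{Proof.} For $|t|\le B$, put $\mu=r(t+B+2)$, which lies in $[2r,k-2r]$. Then
\[
P_t(X=x)\,\alpha(x)=q^ke^{\mu^2/(2r)}e^{-(x-\mu)^2/(2r)},\qquad z(x)-t=\frac{x-\mu}r .
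\]
Differentiating the Poisson summation formula for a Gaussian gives
\[
\Big|\sum_{x\in\mathbb Z}\frac{x-\mu}re^{-(x-\mu)^2/(2r)}\Big|\le\sqrt{2\pi r}\sum_{j\ne0}2\pi|j|e^{-2\pi^2rj^2}\le Ce^{-r}.
\]
The terms with $x\notin[0,k]$ have total absolute value at most $2e^{-2r}$. Also $\sum_{x=0}^ke^{-(x-\mu)^2/(2r)}\ge e^{-1/8}$. Thus
\[
\big|E_t[\alpha(X)(z(X)-t)]\big|\le Ce^{-r}E_t\alpha(X),\qquad q^k\le Ce^{-r}E_t\alpha(X).
\]
The same bounds hold with $(X,t,q)$ replaced by $(k-X,-t,p)$. By \eqref{eq:harm},
\[
|E_ty_0(X)-t|\le(p^k+q^k)\log(1+b)\le CBe^{-r}A(t).
\]
Adding the three contributions to $E_t[a(X)(y(X)-t)]$ proves the claim.

\item \emph{Claim 2: $1\le a\le3d^{1/16}$.}

\emph{Proof.} We have $\alpha(0)=1$. For $x=ru>0$, use $\binom kx\ge(k/x)^x$, $r\le\ell$ and $\log u\le1+u/4$ to get
\[
\frac{\log\alpha(x)}r\le u(\Lambda+1+\log u)-\frac{u^2}2\le u(\Lambda+2)-\frac{u^2}4\le9\Lambda^2 .
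\]
Finally, $9r\Lambda^2\le\ell/16$.
\end{itemize}

Proposition~\ref{prop:limit} now gives $\osc(u-v)\le C(kB)^3e^{-r}$. Since $\log^{3/2}N\le d^{1/4}$, it also gives $\osc(\hat v-u)\le C(kB)^3d^{-1/8}$ w.h.p. As $\Psi\le\ell$, part (a) follows.

For (b), orient each edge so that $p\le1/2$, and put $\lambda=kp\ge k/(1+b)$. Let $\tilde y=y_0(X)$ if $|X-\lambda|\le\lambda/2$, and let $\tilde y=y_0(\lfloor\lambda\rfloor)$ otherwise. Chernoff's bound gives $P(|X-\lambda|\ge u)\le2e^{-u^2/(3\lambda)}$ for $0\le u\le\lambda$. In particular, with probability at least $1-1/(2N)$, we have $\tilde y=y_0(X)$ on all edges.

The increments of $y_0$ are $1/(x+1)+1/(k-x)$. They are at most $2$ everywhere and at most $4/\lambda$ on $[\lambda/2,3\lambda/2]$. So $\tilde y-E\tilde y$ is sub-Gaussian with parameter $C\sqrt{b/k}$. By \eqref{eq:harm} and the Cauchy--Schwarz inequality,
\[
|E\tilde y-t|\le e^{-\lambda}+C\sqrt\lambda\,e^{-\lambda/24}\le CN^{-1}\sqrt{b/k}.
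\]
Let $\varphi$ be the unit electrical flow from $i$ to $j$. Then $\Delta_i-\Delta_j=\sum_e\varphi_e(y_0(X_e)-t_e)$, with $\sum_e\varphi_e^2\le R$ and hence $\sum_e|\varphi_e|\le N\sqrt R$. After replacing $y_0$ by $\tilde y$, this sum has mean and sub-Gaussian parameter at most $C\sqrt{bR/k}$ in absolute value. A union bound over $i,j$ finishes the proof.
\end{proof}

We draw two consequences, for fixed $b$ and $N\to\infty$.
\begin{enumerate}
\item If $k\to\infty$ with $k\le b\log d$, then $\Psi$ is at least a $b$-dependent multiple of $k$. The factor $(kB)^3$ is then negligible, and the best entrywise error of a local scheme on the Erd\H{o}s--R\'enyi graph is $e^{-\Theta(\Psi)}$.
\item On the complete graph $R=2/N$, so the harmonic rule attains the minimax rate $\sqrt{\log N/(Nk)}$ once $k\ge Cb\log N$. If instead $k\le c_0b\log N$, then $\Psi\le\log N/\log^2(e/c_0)$. For a small absolute constant $c_0$, every local scheme then has error at least $cN^{-1/100}$ with constant probability. The threshold for optimality is therefore of order $b\log N$.
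\end{enumerate}

\section{Remarks and Extensions}

\begin{enumerate}
\item \emph{The choice of solver:} Our bounds concern the solution of the linear system. They are unaffected by the sampling distribution, the warm start or the order of the Kaczmarz updates. Theorem~\ref{thm:lower}(a) uses only the equation at one node of degree at most $d$. It therefore survives grounding any other node.

\item \emph{The role of the logarithm:} Rank Centrality also gives each node a linear equation built from its own record, namely $\sum_j(X_{ij}\hat w_j-X_{ji}\hat w_i)=0$. The true weights satisfy it in expectation even for $k=1$. The obstruction comes from asking for equations that are linear in the log-weights.

\item \emph{Why the order can look correct:} On the complete graph, an unweighted rule has $u_i=N^{-1}\sum_jg(v_i-v_j)$. If $y$ is increasing, then $u$ has the same order as $v$, whatever the bias. This is consistent with the Erd\H{o}s--R\'enyi experiments of \cite{BKM}, which show excess error in the weights but not in the ranks. Theorem~\ref{thm:floor}(b) shows that density and expansion do not suffice for this. On the chain graph, the ranking error $D_w$ of \cite{BKM,NOS} stays above $\delta_k/(96b)$, while maximum likelihood is consistent there with $k=1$ \cite{Shah}.
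\end{enumerate}

\section{Conclusions}

Reducing BTL ranking to a local linear system in the log-weights requires repeated comparisons that the statistical problem itself does not. For fixed $k$, we found the exact exponential rate of the resulting error of least squares, in the weights and in the order. For growing $k$, we found the best error of all local schemes up to constants in the exponent.

Three questions remain. We have not determined the constant in the threshold $b\log N$. For growing $k$, our mean-square lower bound covers only unweighted rules. Finally, we do not know whether the misordering theorem extends from least-squares rules to all local schemes.

\begin{thebibliography}{99}\small
\bibitem{AS} S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
\bibitem{BKM} V. S. Borkar, N. Karamchandani, and S. Mirani. Randomized Kaczmarz for rank aggregation from pairwise comparisons. arXiv:1605.02470, 2016.
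\bibitem{Chen} Yanxi Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
\bibitem{CFMW} Yuxin Chen, J. Fan, C. Ma, and K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Ann. Statist.}, 47, 2019.
\bibitem{CNTL} E. Christoforou, A. Nordio, A. Tarable, and E. Leonardi. Ranking a set of objects: a graph based least-square approach. arXiv:2002.11590, 2020.
\bibitem{CR} L. Csat\'o and L. R\'onyai. Incomplete pairwise comparison matrices and weighting methods. arXiv:1507.00461, 2015.
\bibitem{GPT} J. J. Gart, H. M. Pettigrew, and D. G. Thomas. The effect of bias, variance estimation, skewness and kurtosis of the empirical logit on weighted least squares analyses. \emph{Biometrika}, 72, 1985.
\bibitem{Gonchar} A. A. Gonchar. On the speed of rational approximation of some analytic functions. \emph{Math. USSR-Sb.}, 34, 1978.
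\bibitem{Grassberger} P. Grassberger. Entropy estimates from insufficient samplings. arXiv:physics/0307138, 2003.
\bibitem{HOS19} J. M. Hendrickx, A. Olshevsky, and V. Saligrama. Graph resistance and learning from pairwise comparisons. \emph{ICML}, 2019.
\bibitem{HOS20} J. M. Hendrickx, A. Olshevsky, and V. Saligrama. Minimax rate for learning from pairwise comparisons in the BTL model. \emph{ICML}, 2020.
\bibitem{Jiang} X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. \emph{Math. Program.}, 127, 2011.
\bibitem{NOS} S. Negahban, S. Oh, and D. Shah. Rank Centrality: ranking from pair-wise comparisons. arXiv:1209.1688, 2012.
\bibitem{Newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem{Shah} N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. J. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. \emph{JMLR}, 17, 2016.
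\bibitem{ATAP} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{TW} L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Rev.}, 56, 2014.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{WY} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
\end{thebibliography}

\appendix
\section*{Appendix}

We prove the statements on approximation in Theorem~\ref{thm:floor}. With $\tau=e^t$,
\begin{equation}\label{eq:ratio}
g(t)=\frac{\sum_x\binom kxa(x)y(x)\tau^x}{\sum_x\binom kxa(x)\tau^x}.
\end{equation}

\paragraph{Unweighted rules.} Here $g$ ranges over all odd polynomials of degree at most $k$ in $z=2p-1\in[-\kappa,\kappa]$. So $\delta_k^0$ is attained. Put $z=\kappa\cos\theta$ and $\rho=(\sqrt b-1)/(\sqrt b+1)$. Then $\kappa=2\rho/(1+\rho^2)$, and
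\[
t=\log\frac{1+z}{1-z}=4\sum_{j\text{ odd}}\frac{\rho^j}j\cos j\theta .
\]
Let $m$ be the least odd integer above $k$. Truncating the series gives $\delta_k^0\le4\rho^m/(m(1-\rho^2))$. Integrating the error against $\cos m\theta$ gives $\delta_k^0\ge\pi\rho^m/m$. This proves the second limit in \eqref{eq:rates}.

\paragraph{Weighted rules.} By \eqref{eq:ratio}, $\delta_k$ is at least the best rational approximation error. For equality we must show that the best approximant comes from a rule with positive weights. We locate its poles by the classical orthogonality argument for Markov functions.

Chebyshev's theorem \cite[Ch.~24]{ATAP} states that the best approximant $F$ exists and is unique. It also states that if $F=F_1/F_2$ in lowest terms and $n=\max(\deg F_1,\deg F_2)$, then the error equioscillates at no fewer than $k+n+2$ points. The error is not identically zero, because $\log\tau$ is not rational. So $F_2(\tau)\log\tau=F_1(\tau)$ at distinct positive points $\tau_0,\dots,\tau_{2n}$.

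For $0\le j<n$, the polynomial $\tau^jF_1$ has degree below $2n$. Hence the divided difference of $\tau^jF_2(\tau)\log\tau$ at these points vanishes. Substitute $\log\tau=\int_0^\infty\big(\frac1{1+u}-\frac1{\tau+u}\big)du$. The divided difference kills the polynomial part of the integrand and leaves
\[
\int_0^\infty\frac{u^jF_2(-u)}{\prod_{i=0}^{2n}(\tau_i+u)}\,du=0,\qquad0\le j<n .
\]
So $F_2(-u)$ changes sign at least $n$ times on $(0,\infty)$. After normalization, $F_2(\tau)=\prod_{i=1}^n(\tau+u_i)$ with distinct $u_i>0$.

Uniqueness gives $F(1/\tau)=-F(\tau)$, so the set of the $u_i$ is closed under inversion. Hence $(1+\tau)^{k-n}F_2$ has positive coefficients, symmetric under $x\mapsto k-x$, and $(1+\tau)^{k-n}F_1$ has antisymmetric coefficients. Reading off $a$ and $y$ from \eqref{eq:ratio} gives a rule with $g(t)=F(e^t)$.

For the rate we use the following theorem of Gonchar \cite{Gonchar}. Let $I$ and $I'$ be disjoint compact real intervals, and let $f(\zeta)=\int_{I'}d\nu(u)/(\zeta-u)$, where $\nu$ is a finite positive measure with $\nu'>0$ almost everywhere on $I'$. Suppose the complement of $I\cup I'$ in the Riemann sphere is conformally equivalent to $\{1<|w|<e^\mu\}$. Then the $k$th root of the best uniform error in approximating $f$ on $I$ by rational functions of degree at most $k$ tends to $e^{-2\mu}$.

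The M\"obius substitution $\tau=2b(\zeta+1)/(\zeta-1)$ preserves degrees and gives $\log\tau=\log(2b)+\int_{-1}^1du/(\zeta-u)$. It takes $[1/b,b]$ to a compact interval disjoint from $[-1,1]$. So the theorem applies, with $\mu$ determined by the sets $[1/b,b]$ and $[-\infty,0]$ in the $\tau$-sphere.

In the variable $z=(\tau-1)/(\tau+1)$, these sets are $[-\kappa,\kappa]$ and $\overline{\mathbb R}\setminus(-1,1)$. The map $z=\kappa\operatorname{sn}(\cdot,\kappa)$ takes the rectangle $(-K,K)\times(0,K')$ onto the upper half-plane, and its horizontal sides onto the two sets. Gluing on the reflected rectangle gives a cylinder of circumference $4K$ and height $K'$. Thus $\mu=\pi K'/(2K)$, which proves the first limit in \eqref{eq:rates}. \qed

\end{document}
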